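# A phase transition in adversarial risk bounds via the tree transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tree transform of Khim and Loh bounds the adversarial risk of a neural network by a transformed empirical risk plus a term proportional to the norm of the network. We ask how large that norm must be for the first term to vanish, when the two classes are at distance $\delta$ in the unit ball of $\mathbb R^m$, with $m\ge2$ fixed. For ReLU networks with one hidden layer and any width, the answer changes abruptly with the perturbation radius $\varepsilon$. If $\varepsilon\le c\delta^{(m+3)/2}$, the worst-case norm has order $\delta^{-(m+3)/2}$, as it does without an adversary. If $C\delta^{(m+3)/2}\le\varepsilon\le\delta^2/5$, its *logarithm* has order $\delta^{-2}/\log(\delta^2/\varepsilon)$. On a randomly labeled grid and at polynomially larger radii than this threshold, the transformed risk stays near chance until the norm is stretched-exponential. With four hidden layers the transition disappears: norm $O(\delta^{-(m+3)/2})$ suffices for all $\varepsilon\le\kappa\delta$, for any fixed $\kappa<1/2$.

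## 1 Introduction

A classifier that is accurate on typical inputs may fail when those inputs are moved very slightly. A guarantee against such failures has to control both an adversary's search over perturbations and the passage from a sample to the population.

Khim and Loh (2018) treat the two problems together. They replace a network $f$ by its *tree transform* $Tf$, in which each path through the network receives its own worst perturbation. They then show that the transformed class obeys nearly the same Rademacher complexity bound as the original class. Yin et al. (2019) take a related route with a semidefinite relaxation. Awasthi et al. (2020) and Xiao et al. (2024) note that a bound for a surrogate need not be informative about the adversarial loss, and they study that loss directly.

The bound of Khim and Loh compares $Tf$ with $f$ at a fixed norm and holds for all widths. To use it, however, one needs a network whose transformed empirical risk is small. This raises the question studied here: *what norm does such a network need?*

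We answer it for one hidden layer, in the worst case over separated data. Multiplying the radius by a constant can take the required norm from a power of $1/\delta$ to $\exp(\Theta(\delta^{-2}/\log(1/\delta)))$. Truly robust networks of polynomial norm exist throughout this range, so the whole cost is due to the transform. We also show that a transition occurs for random labels, and that three more layers remove it.

The closest earlier work concerns interval bound propagation (Mirman et al., 2018; Gowal et al., 2018), which agrees with the tree transform once the first layer is bounded exactly. Baader et al. (2020) and Wang et al. (2022) prove that sufficiently deep interval-certified networks are universal approximators. Baader et al. (2024) study which functions admit exact bounds under various relaxations. For one hidden layer, Mirman et al. (2022) prove an impossibility theorem for alternating points on a line. Their theorem requires the outputs at the data to be exactly $\pm1$, and in our scaling it applies at radii of order $\delta^2$ and above. We require only a margin, and our transition occurs at a polynomially smaller radius. To our knowledge, no earlier work determines the norm needed for certification.

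Without an adversary, the exponent $(m+3)/2$ is familiar from zonoid approximation and from the function spaces of shallow networks (Bourgain et al., 1989; Bach, 2017; Ongie et al., 2020; Siegel, 2023; Mao et al., 2024). Our polynomial regime is essentially a consequence of that theory. The contributions here are its abrupt end, the rate that follows, and the results on random labels and depth.

Section 2 fixes the setting and Section 3 states the results. Section 4 extends them to several classes and to other perturbation norms. Section 5 gives the proofs, and Section 6 lists what remains open. The appendices contain two analytic estimates and the auxiliary results.

**Notation:** For a vector, $\|\cdot\|$ is the Euclidean norm, and $s_+=\max\{s,0\}$. The dimension $m\ge2$ is fixed, $\mathcal X$ is the closed unit ball of $\mathbb R^m$, and
$$\beta=\frac{m+3}{2}.$$
Positive constants $c,C$ may change from line to line. They depend only on $m$ unless stated otherwise.

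## 2 Problem setup

### 2.1 Networks and transforms

A network of depth $0$ is an affine map $f(x)=a\cdot x+b$. For a radius $0\le\varepsilon\le1$, set
$$\|f\|=\|a\|+|b|,\qquad T_\pm f(x)=a\cdot x+b\pm\varepsilon\|a\|.$$
A network of depth $d$, meaning $d$ hidden layers, is a finite sum $f=b+\sum_jc_j(f_j)_+$ with each $f_j$ of depth $d-1$. Its path norm and transforms are
$$\|f\|=|b|+\sum_j|c_j|\,\|f_j\|,\qquad T_\pm f=b+\sum_{c_j>0}c_j(T_\pm f_j)_++\sum_{c_j<0}c_j(T_\mp f_j)_+ .$$
The tree transform is given by $Tf(x,+1)=T_-f(x)$ and $Tf(x,-1)=T_+f(x)$. Unrolling the recursion recovers the pathwise definition of Khim and Loh for Euclidean perturbations, with biases treated as weights on an unperturbed constant input.

Two facts follow by induction on depth. First, $|T_\pm f-f|\le\varepsilon\|f\|$. Second, the transform is *monotone*: if $\|x-x'\|+\varepsilon'\le\varepsilon$, then the interval $[T_-f,T_+f]$ at $(x',\varepsilon')$ lies inside the one at $(x,\varepsilon)$. In particular, $yTf(x,y)\le\inf_{\|w\|\le\varepsilon}yf(x+w)$.

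### 2.2 The risk bound and its cost

Let $\ell(s)=\min\{1,(1-s)_+\}$ be the ramp loss, and draw $n$ i.i.d. examples from a distribution on $\mathcal X\times\{\pm1\}$. Fix $\alpha>0$. With probability at least $1-\zeta$, every depth-$d$ network with $\|f\|\le\alpha$ satisfies
$$
\begin{aligned}
\mathbb E\sup_{\|w\|\le\varepsilon}\ell(yf(x+w))&\le\mathbb E\,\ell(yTf(x,y))\\
&\le\frac1n\sum_{i=1}^n\ell(y_iTf(x_i,y_i))+2\alpha(\sqrt2+\varepsilon)\frac{\sqrt{2d\log2}+1}{\sqrt n}+3\sqrt{\frac{\log(2/\zeta)}{2n}} .
\end{aligned}\tag{1}
$$
This is the bound proved for Corollary 2 of Khim and Loh, after each hidden unit is rescaled to path norm one. Their argument uses only the row norms of the first weight matrix.

**Definition 1.** A pair $D=(D_{+1},D_{-1})$ of nonempty compact subsets of $\mathcal X$ is *$\delta$-separated* if the distance between the two sets is at least $\delta$. Define
$$\alpha_d(D,\varepsilon)=\inf\{\|f\|:\ f\text{ has depth }d,\ \ yTf(x,y)\ge1\text{ for all }y=\pm1,\ x\in D_y\}.$$
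Let $\alpha_d(\delta,\varepsilon)$ be the supremum of $\alpha_d(D,\varepsilon)$ over all $\delta$-separated $D$.

Thus $\alpha_d(\delta,\varepsilon)$ is the norm needed to make the empirical term of (1) vanish on arbitrary $\delta$-separated data.

## 3 Main results

### 3.1 One hidden layer

**Theorem 1.** *There are constants $c,C$ such that the following hold for all sufficiently small $\delta$.*

*(a) If $0\le\varepsilon\le c\delta^\beta$, then $c\delta^{-\beta}\le\alpha_1(\delta,\varepsilon)\le C\delta^{-\beta}$.*

*(b) If $C\delta^\beta\le\varepsilon\le\delta^2/5$, then*
$$\frac{c}{\delta^2\log(\delta^2/\varepsilon)}\le\log\alpha_1(\delta,\varepsilon)\le\frac{C}{\delta^2\log(\delta^2/\varepsilon)}.$$

Section 5.1 proves the upper bounds and Section 5.2 the lower bounds.

**Remark 1.** Robustness itself is not responsible for the jump. For $\varepsilon\le\kappa\delta$ with $\kappa<1/2$, apply part (a) at radius zero to the $\varepsilon$-neighborhoods of the classes, rescaled by $1/2$. This gives a one-hidden-layer network of norm $O(\delta^{-\beta})$ whose true adversarial margin is at least one.

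**Remark 2.** The lower bound in (b) holds on samples of polynomial size. By monotonicity, an $\varepsilon/2$-net $D'$ of $D$ satisfies $\alpha_1(D',\varepsilon)\ge\alpha_1(D,\varepsilon/2)$, and such a net needs only $O(\varepsilon^{-m})$ points.

**Remark 3.** The range in (b) must stop at order $\delta^2$. Label the vertices of a regular polygon alternately, where the polygon has an even number of sides of length $s$ and is inscribed in the unit circle. The neighbors of a vertex $x$ have mean $(1-s^2/2)x$. If $\varepsilon\ge s^2/4$, Jensen's inequality for each unit gives $\sum yTf(x,y)\le0$, so no norm suffices.

### 3.2 Random labels

Theorem 1 concerns worst-case data, all of which must be certified. The next result drops both requirements. Let $\Gamma=\delta\{0,\dots,N-1\}^m\subset\mathcal X$, where $N=\lfloor1/(\delta\sqrt m)\rfloor$, and give its points independent uniform labels $y_x$.

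**Theorem 2.** *Let $\delta$ be sufficiently small and $\varepsilon\le\delta$. Suppose that*
$$\Lambda:=\frac{\varepsilon^{1/\beta}}{\delta\log(1/\delta)}\ge C.$$
*With probability at least $1-\exp(-c\delta^{-m})$, every one-hidden-layer network with $\|f\|\le e^{c\Lambda}$ satisfies*
$$\frac1{|\Gamma|}\sum_{x\in\Gamma}\ell(y_xTf(x,y_x))\ge0.49 .$$

Up to a logarithmic factor, this lower bound starts at the threshold of Theorem 1. Its proof is in Section 5.3.

### 3.3 Four hidden layers

**Theorem 3.** *For each $\kappa<1/2$ there is a constant $C(m,\kappa)$ such that*
$$\alpha_4(\delta,\varepsilon)\le C(m,\kappa)\,\delta^{-\beta}\qquad\text{whenever }\delta\le1\text{ and }\varepsilon\le\kappa\delta .$$

No classifier is robust at radius $\delta/2$ on two opposite points at distance $\delta$. Hence four hidden layers certify nearly the largest possible radius, at the order of norm that one hidden layer needs without an adversary. Section 5.4 gives the construction.

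Theorems 2 and 3 separate the sample sizes at which (1) becomes informative.

**Corollary 1.** *Fix $1<\gamma<\beta$ and let $\varepsilon=\delta^\gamma$. For sufficiently small $\delta$, there is a distribution with $\delta$-separated classes for which the following hold.*

*(a) Let $d=1$, let $\alpha$ be arbitrary, and let $n\le\exp\big(c\,\delta^{-(1-\gamma/\beta)}/\log(1/\delta)\big)$. With probability at least $1-\zeta$, the right side of (1) is at least $0.49$ for every $f$ with $\|f\|\le\alpha$.*

*(b) For $d=4$, some choice of $\alpha$ and $f$ makes the right side of (1) at most $C\delta^{-\beta}/\sqrt n+3\sqrt{\log(2/\zeta)/(2n)}$.*

## 4 Extension to multiclass classification and other norms

Khim and Loh transform each score $f_k$ of a multiclass network separately. The transformed margin at a point of class $k$ is then $T_-f_k-\max_{j\ne k}T_+f_j$. Measure the network by $\max_k\|f_k\|$.

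Theorems 1 and 3 hold for any number of pairwise $\delta$-separated classes, with constants independent of that number. For the upper bounds, let $f_k$ separate class $k$ from the union of the others. For the lower bounds, form $f=f_1-f_2$ by placing the two networks side by side, so that $T_\pm f=T_\pm f_1-T_\mp f_2$.

For $\ell_p$ perturbations, $\varepsilon\|a\|$ is replaced by $\varepsilon\|a\|_q$, where $1/p+1/q=1$. These quantities differ by a factor of at most $\sqrt m$, and the output interval grows with the first-layer intervals. All three theorems therefore hold for every $p$, once the upper limits on $\varepsilon$ are multiplied by a small constant.

## 5 Proofs

A one-hidden-layer network can be written as
$$f(x)=b+\sum_jc_j(a_j\cdot x-t_j)_+,\qquad\|a_j\|=1,\qquad\sum_j|c_j|\le\|f\|.$$
The transform moves every unit in the direction that lowers the margin. If $a_j\cdot x\ge t_j+\varepsilon$, it moves the unit by exactly $\varepsilon$. Therefore
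$$yTf(x,y)\le yf(x)-\varepsilon M(x),\qquad M(x):=\sum_j|c_j|\,\mathbf 1\{a_j\cdot x\ge t_j+\varepsilon\}.\tag{2}$$

### 5.1 Upper bounds in Theorem 1

Fix a $\delta$-separated pair $D$ and put
$$\varphi(x)=\sum_{y=\pm1}y\,\big(1-2\operatorname{dist}(x,D_y)/\delta\big)_+ .$$
This function is bounded by $1$, is $4/\delta$-Lipschitz, equals $y$ on $D_y$, and vanishes outside $2\mathcal X$.

Fix a real Schwartz function $k$ with $\int k=1$ whose Fourier transform is supported in the unit ball. Let $h=\varphi*\rho^{-m}k(\cdot/\rho)$, where $\rho=c_0\delta$. For small $c_0$ we have $|h-\varphi|\le1/4$, so $yh\ge3/4$ on $D_y$.

*Part (a).* The spectrum of $h$ lies in the ball of radius $1/\rho$, so $\|h\|_{H^\beta}\le C\delta^{-\beta}$. Lemma 5(a) gives a network $g$ within $1/4$ of $h$ on $\mathcal X$, with $\|g\|\le C\delta^{-\beta}$. If $\varepsilon\le c\delta^\beta$, then $|T_\pm g-g|\le1/4$, and $4g$ has transformed margin at least one. ∎

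For part (b) we use exponential ridge functions. Each is a positive mixture of ReLUs with a common direction, so the transform merely shifts its argument.

**Lemma 1.** *Let $\lambda\ge1$, and let $\theta$ be a finite signed measure on $2\mathcal X$ with sign function $\varsigma$. Suppose that*
$$I(x,y):=y\int\exp\big(\lambda z\cdot x-y\varsigma(z)\lambda\varepsilon\|z\|\big)\,d\theta(z)\ge\eta>0\qquad(x\in D_y).$$
*Then $\alpha_1(D,\varepsilon)\le\eta^{-1}|\theta|(2\mathcal X)\,e^{C\lambda}$.*

*Proof.* Approximate the positive and negative parts of $\theta$ by finitely supported measures of the same masses. Replace $e^s$ on $[-4\lambda,4\lambda]$ by a piecewise linear interpolant. Fine enough approximations change $I$ by at most $\eta/2$, uniformly.

The interpolant has the form $e^{-4\lambda}+\sum_iw_i(s-s_i)_+$, with $w_i\ge0$, $\sum_iw_i\le e^{4\lambda}$ and $|s_i|\le4\lambda$. Since the $w_i$ share a sign, the modified $I$ equals $yTf(x,y)$ for a network of norm at most $|\theta|(2\mathcal X)(1+6\lambda e^{4\lambda})$. Multiply this network by $2/\eta$. ∎

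*Part (b).* Put $L=\log(\delta^2/\varepsilon)$, so that $\log5\le L\le C\log(1/\delta)$.

Suppose first that $L$ exceeds a large constant. Let $\lambda=2/(\rho^2L)$, and let $g_\lambda$ be the density of $\mathcal N(0,I/\lambda)$. Define a kernel $K$ by
$$\widehat K(\xi)=\hat k(\rho\xi)\,e^{\|\xi\|^2/(2\lambda)} .$$
After a dilation, this multiplier is $\hat k(\xi)e^{L\|\xi\|^2/4}$, which is supported in the unit ball. Bounding its derivatives up to order $m+1$ gives
$$\|K\|_{L^1}\le C(1+L)^{m+1}e^{L/4}\le Ce^{L/2}=:B .$$
Thus $u=\varphi*K$ satisfies $|u|\le B$ and $u*g_\lambda=h$.

Take $d\theta=u\,g_\lambda\,dz$ on $2\mathcal X$. Since $e^{\lambda z\cdot x}g_\lambda(z)=e^{\lambda\|x\|^2/2}g_\lambda(z-x)$, for $x\in D_y$ we obtain
$$I(x,y)\ge e^{\lambda\|x\|^2/2}\Big(\tfrac34-CBe^{-\lambda/4}-B(e^{2\lambda\varepsilon}-1)\Big).$$
The first error comes from truncation to $2\mathcal X$. It tends to zero with $\delta$, because $B\le\delta^{-C}$ and $\lambda\ge c\delta^{-2}/\log(1/\delta)$. The second error is at most $Ce^{-L/2}$, because $\lambda\varepsilon\le Ce^{-L}$. Hence $I\ge1/2$, and Lemma 1 gives $\alpha_1(D,\varepsilon)\le2Be^{C\lambda}\le\exp(C/(\delta^2L))$.

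If $L$ is bounded, it suffices by monotonicity to prove $\alpha_1(D,\delta^2/5)\le e^{C/\delta^2}$. Choose maximal $\delta/10$-separated subsets $Z_y\subset D_y$. Let $\lambda=A/\delta^2$ with $A\ge1$, and let $\theta$ put mass $ye^{-\lambda\|z\|^2/2}$ at each $z\in Z_y$. For $x\in D_y$, keeping only the nearest point of $Z_y$ gives
$$e^{-\lambda\|x\|^2/2}I(x,y)\ge e^{-A/200-A/5}-e^{A/5}\sum_{z\in Z_{-y}}e^{-A\|x-z\|^2/(2\delta^2)}\ge e^{-0.205A}-Ce^{-0.3A}.$$
The last step uses $\|x-z\|\ge\delta$ and the separation of $Z_{-y}$. For a large constant $A$, the right side is a positive constant. Since $|\theta|(2\mathcal X)\le C\delta^{-m}$, Lemma 1 finishes the proof. ∎

### 5.2 Lower bounds in Theorem 1

For a signed measure $\nu$ on $\mathcal X$, write
$$\Delta_\nu(a,t)=\Big|\int(a\cdot x-t)_+\,d\nu\Big|,\qquad \mu_\nu(a,t)=|\nu|\{x:a\cdot x\ge t+\varepsilon\}.$$
Regard the positive and negative parts of $\nu$ as the two classes. Then $\Delta_\nu$ is the most that a unit can contribute to the total margin, while the transform takes away at least $\varepsilon\mu_\nu$.

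**Lemma 2.** *Let the positive and negative parts of $\nu$ be supported on $D_{+1}$ and $D_{-1}$, and let $\nu(\mathcal X)=0$. Suppose that*
$$\Delta_\nu(a,t)\le\varepsilon\mu_\nu(a,t)+\eta\qquad(\|a\|=1,\ |t|\le1).\tag{3}$$
*Then $\alpha_1(D,\varepsilon)\ge|\nu|(\mathcal X)/\eta$.*

*Proof.* Inequality (3) extends to all $t$, because $\Delta_\nu$ vanishes for $t\ge1$ and is constant in $t$ for $t\le-1$. Integrate (2) against $|\nu|$. The output bias drops out, leaving
$$\int yTf\,d|\nu|\le\sum_j|c_j|\big(\Delta_\nu(a_j,t_j)-\varepsilon\mu_\nu(a_j,t_j)\big)\le\eta\|f\|.$$
If the margin is at least one on $D$, the left side is at least $|\nu|(\mathcal X)$. ∎

We need (3) with an exponentially small $\eta$, even for halfspaces that barely meet the data. The construction has two parts. Oscillating *patches* near the origin carry nearly all the mass. Light *rings* surround them, with Gaussian radial profiles and labels that alternate in the angle. A hyperplane far from the origin hardly detects either oscillation. This idea comes from the invisibility of certain singularities in exterior tomography (Quinto, 1993).

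The two estimates below are proved in Appendix A.

**Lemma 3 (patches).** *Write $x=(s,z)\in\mathbb R\times\mathbb R^{m-1}$ and $\phi(x)=s-\|z\|^2/2$. Fix a smooth function $\chi$ supported in $\{\|x\|\le\rho\}$, where $\rho\le1/4$. For unit $a=(a_s,a_z)$, $|t|\le2$ and $|\omega|\ge1$,*
$$\Big|\int(a\cdot x-t)_+\,\chi(x)e^{i\omega\phi(x)}\,dx\Big|\le\begin{cases}C|\omega|^{-\beta}&\text{always},\\ C|\omega|^{-2\beta}&\text{if }\|a_z\|\ge2\rho.\end{cases}$$
*The constant may depend on $\chi$ and $\rho$.*

**Lemma 4 (rings).** *Fix $\tau>0$ and a nondegenerate closed interval $U\subset[1,2]$ with midpoint $u_0$. Let $N\ge2$ be an integer, and suppose $N^{-2}\le\sigma^2\le N^{-1}$ and $\varepsilon\le\sigma^2$. Let $v$ be the density of $\mathcal N(u_0,\sigma^2)$. Define a signed measure $\nu$ on the plane by*
$$\int F\,d\nu=\frac1{2N}\sum_{j=0}^{2N-1}(-1)^j\int_UF\Big(\frac{(\cos(\pi j/N),\sin(\pi j/N))}{u}\Big)\,u\,v(u)\,du .$$
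*For $\|a\|\le1$ and $\tau\le t\le1$,*
$$\Delta_\nu(a,t)\le CN^{-2}e^{-cN^2\sigma^2}\mu_\nu(a,t)+Ce^{-c/\sigma^2},$$
*with constants depending only on $\tau$ and $U$.*

We now assemble the measure. Set
$$N=\lfloor1/\delta\rfloor,\qquad r=\frac1{16\sqrt m},\qquad\tau=\frac r{2\sqrt m},\qquad\rho=\frac\tau4 .$$

*The patches.* Fix a nonzero $\chi\ge0$ as in Lemma 3. Fix also a nonzero smooth function $g$ on $\mathbb R$ with $g(s+\pi)=-g(s)$, nonnegative on $[-\pi/4,\pi/4]$ and zero on $[\pi/4,3\pi/4]$.

The positive and negative parts of $\chi(x)g(N\phi(x))\,dx$ have supports at distance at least $1/N$. For large $N$, the total variation of this measure is at least $c$.

For each $j\le m$, place a copy at $re_j$, with its $s$-axis orthogonal to $e_j$. Add the reflection of each copy through the origin, with the sign reversed. Call the sum $\nu_P$. It is supported in the ball of radius $2r$, and $\nu_P(\mathcal X)=0$.

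The Fourier series of $g$ converges absolutely and has no constant term. Lemma 3 therefore gives
$$\Delta_{\nu_P}(a,t)\le\begin{cases}CN^{-\beta}&-1\le t\le\tau,\\ CN^{-2\beta}&\tau\le t\le2r,\\ 0&t\ge2r.\end{cases}\tag{4}$$
To justify the second line, note that a patch with center $o$ contributes only if $a\cdot o\ge\tau-\rho$. Since $o$ is orthogonal to the $s$-axis and $\|o\|\le1$, this forces $\|a_z\|\ge2\rho$.

Lemma 2 applied to $\nu_P$, with $\eta=CN^{-\beta}$, proves the lower bound in part (a).

*The rings.* For part (b), let $L=\log(\delta^2/\varepsilon)\ge1$ and $\sigma^2=AL/N^2$, with $A\ge1$ a constant. The hypotheses of Lemma 4 hold for small $\delta$. Since $N^{-2}\le4\varepsilon e^L$, we can choose $A$ so that the coefficient of $\mu_\nu$ in that lemma is at most $\varepsilon/2$.

Use fixed disjoint intervals $U_2,\dots,U_m\subset[1,2]$, and place the ring for $U_j$ in the plane spanned by $e_1$ and $e_j$. Let $\nu_R$ be $N^{-\beta}$ times the sum of these rings. Applying Lemma 4 to the projections of $a$ onto these planes gives
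$$\Delta_{\nu_R}(a,t)\le\frac\varepsilon2\mu_{\nu_R}(a,t)+Ce^{-c/\sigma^2}\qquad(\tau\le t\le1).\tag{5}$$

Put $\nu=\nu_P+\nu_R$, which has total signed mass zero. Distinct patches and rings are a constant distance apart. Within a ring, opposite labels are at distance at least $\sin(\pi/2N)\ge1/N$. The supports of the positive and negative parts of $\nu$ thus form a $\delta$-separated pair.

*Verification of (3).* We take $\eta=Ce^{-c/\sigma^2}$ and consider three ranges of $t$.

If $-1\le t\le\tau$, some patch center satisfies $a\cdot o\ge r/\sqrt m=2\tau$. That whole patch lies in $\{a\cdot x\ge t+\varepsilon\}$, so $\mu_\nu\ge c$. By (4) and the total variation of $\nu_R$, we have $\Delta_\nu\le CN^{-\beta}$. This is at most $\varepsilon\mu_\nu$ when $\varepsilon\ge C\delta^\beta$.

If $\tau\le t\le2r$, choose a ring plane onto which $a$ has projection of length at least $1/\sqrt m$. At least a quarter of that ring's rays lie within $60^\circ$ of the projection. On these rays, $a\cdot x\ge1/(4\sqrt m)=4r\ge t+\varepsilon$. Hence $\mu_{\nu_R}\ge cN^{-\beta}$, and (4) gives $\Delta_{\nu_P}\le(\varepsilon/2)\mu_{\nu_R}$ when $\varepsilon\ge C\delta^\beta$. Adding (5) proves (3).

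If $2r\le t\le1$, the patches contribute nothing and (5) suffices.

Lemma 2 now gives $\alpha_1(\delta,\varepsilon)\ge ce^{c/\sigma^2}\ge\exp(c/(\delta^2L))$ for small $\delta$. This completes the proof of Theorem 1. ∎

### 5.3 Proof of Theorem 2

Let $J=\lceil\varepsilon^{-1/\beta}\log(1/\delta)\rceil$ and $\rho=J\delta$. Then $4\varepsilon\le\rho\le2/\Lambda$. Partition $\Gamma$ into cubes of side $\rho$ containing $J^m$ points each, leaving out a fraction at most $C\rho$ of the points.

Fix $f$ with $\|f\|\le e^{c\Lambda}$. Call a grid point *certified* if $yTf(x,y)\ge1/200$. We will show that, on most cubes, a much smaller network classifies all certified points correctly.

We may assume $t_j\ge-3$. Indeed, raising a smaller $t_j$ to $-3$ and adjusting the bias changes neither $f$ nor $Tf$ on $\mathcal X$, and it preserves $\sum_j|c_j|$. Define the convex function
$$G(x)=1+\sum_j|c_j|(a_j\cdot x-t_j-\varepsilon)_+ .$$
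We have $1\le G\le1+5e^{c\Lambda}$ on $2\mathcal X$, and $G\le1+4M$ on $\mathcal X$. By (2), every certified point satisfies
$$yf(x)\ge\frac1{200}+\varepsilon M(x)\ge\frac\varepsilon4G(x).\tag{6}$$

*Most cubes are good.* Let $Q^*$ be the cube concentric with $Q$ and of side $3\rho$. Call $Q$ *good* if $\max_{Q^*}G\le4\min_{Q^*}G$.

If $Q$ is not good, then $Q^*$ meets the boundary of one of the convex sets $\{G\le2^i\}\cap3\mathcal X$, where $1\le i\le\log_2(1+5e^{c\Lambda})$. The $C\rho$-neighborhood of each such boundary has volume at most $C'\rho$. The bad cubes and the leftover points therefore account for a fraction at most $C\rho\log(2+5e^{c\Lambda})$ of $\Gamma$. This is at most $0.001$ when $c$ is small and $\Lambda$ is large.

*Compression on a good cube.* Let $g=\min_{Q^*}G$. Suppose the hyperplane $a_j\cdot x=t_j$ meets $Q$ at $x_0$. The ball of radius $\rho/4$ centered at $x_0+3\rho a_j/4$ lies in $Q^*$, and on this ball $a_j\cdot x-t_j-\varepsilon\ge\rho/4$. Averaging $G$ over $Q^*$ shows that all such units together have $\sum|c_j|\le Cg/\rho$.

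The remaining units are affine on $Q$. Rescale the circumscribed ball of $Q$ to $\mathcal X$, so that the crossing units have coefficient sum at most $Cg$. Lemma 5(b) gives a network $f_Q$ with at most $k=\lceil C\varepsilon^{-m/\beta}\rceil$ units and $|f-f_Q|\le\varepsilon g/8$ on $Q$. By (6), $f_Q$ has the correct sign at every certified point of $Q$.

*Counting.* On $J^m$ points, $k$ units have at most $(2J^m)^{(m+1)k}$ activation patterns. For a fixed pattern, the outputs are linear in $O(k)$ parameters. The number of classifiers $\mathbf 1\{f_Q>0\}$ on these points thus has logarithm at most
$$Ck\log J\le C\varepsilon^{-m/\beta}\log(1/\delta)\le\frac{CJ^m}{\log(1/\delta)},$$
where we used $m\ge2$.

Choose one such classifier on each cube, and label the leftover points $+1$. This produces a family of at most $\exp(C|\Gamma|/\log(1/\delta))$ classifiers, independent of $f$ and of the labels. By Hoeffding's inequality and a union bound, with probability at least $1-e^{-c|\Gamma|}$ none of them has accuracy above $0.501$.

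On this event, no admissible $f$ certifies more than a fraction $0.502$ of $\Gamma$. Its ramp risk is therefore at least $0.498\cdot0.995>0.49$. ∎

### 5.4 Proof of Theorem 3

Summing one bump per cell, as in the constructions of Baader et al. (2020) and Wang et al. (2022), would give norm of order $\delta^{-m-1}$. To do better we need cancellation between units, which the tree transform normally destroys. We arrange for cancellation to take place only where the intervals have length zero, and we switch the computation off elsewhere.

*Geometry.* We may assume $\varepsilon=\kappa\delta$, and constants may now depend on $\kappa$. Fix $0<\theta<1$ with $2\kappa+2\theta<(1-\theta)^2$. Choose a finite set $\mathcal A\subset\mathbb Z^m\setminus\{0\}$ containing $e_1,\dots,e_m$ such that, writing $\bar a=a/\|a\|$,
$$\max_{a\in\mathcal A}|\bar a\cdot x|\ge(1-\theta)\|x\|\qquad\text{for all }x.$$
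Let $H=6\sqrt m\max_{a\in\mathcal A}\|a\|$. Take a set $O$ of at most $C$ shifts such that every point is within $\theta\delta$ of one of the lattices $\mathcal L_o=o+H\delta\mathbb Z^m$, $o\in O$.

For a unit vector $a$, $|t|\le2$ and $0<w\le2\delta$, define the trapezoid
$$Z_{a,t,w}(x)=\Big(1-\frac{(a\cdot x-t-w)_++(t-w-a\cdot x)_+}{\theta\delta}\Big)_+ .$$
It has depth two and norm at most $C/\delta$. Its transforms lie in $[0,1]$, and
$$T_\pm Z=1\ \text{ if }|a\cdot x-t|\le w-\varepsilon,\qquad T_\pm Z=0\ \text{ if }|a\cdot x-t|\ge w+\varepsilon+\theta\delta.\tag{7}$$
For $a\in\mathcal A$, let $\mathcal T_{o,a}$ consist of the numbers $(a\cdot o+kH\delta)/\|a\|$, $k\in\mathbb Z$, that lie in $[-2,2]$. They are at least $6\delta$ apart. Hence, at any $x$, at most one trapezoid $Z_{\bar a,t,w}$ with $t\in\mathcal T_{o,a}$ has a nonzero transform.

*The gate.* Define
$$G_o=\sum_{a\in\mathcal A}\Big(1-\sum_{t\in\mathcal T_{o,a}}Z_{\bar a,t,(\kappa+\theta)\delta}\Big).$$
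Then $\|G_o\|\le C\delta^{-2}$ and $T_-G_o\ge0$. For $x\in\mathcal X$, the gate has two properties.

1. If $x$ is within $\theta\delta$ of $\mathcal L_o$, then $T_+G_o(x)=0$.
2. If $T_-G_o(x)<1$, then $\|x-z\|<(1-\theta)\delta$ for some $z\in\mathcal L_o$.

The first follows from (7). For the second, (7) shows that each $a\cdot(x-o)$ is within $(2\kappa+2\theta)\delta\|a\|$ of $H\delta\mathbb Z$. Taking $a=e_i$ gives a point $z\in\mathcal L_o$ with $\|x-z\|_\infty<\delta$. For every $a\in\mathcal A$, we then have $a\cdot(z-o)\in H\delta\mathbb Z$ and $|a\cdot(x-z)|<H\delta/2$. Consequently $|\bar a\cdot(x-z)|\le(2\kappa+2\theta)\delta$, and the choices of $\mathcal A$ and $\theta$ give the claim.

*The table.* On $\mathcal L_o\cap[-2,2]^m$, define $F_o^y(z)=\mathbf 1\{\operatorname{dist}(z,D_y)\le\theta\delta\}$. Each coordinate of $z$ takes at most $C/\delta$ values. By Lemma 6,
$$F_o^y(z)=\sum_lc_l\prod_{i=1}^mh_{l,i}(z_i),\qquad h_{l,i}(z_i)\in\{\pm1\},\qquad\sum_l|c_l|\le C\delta^{-(m-1)/2}.$$
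Fix a univariate one-hidden-layer network $P$ with $P(s_1+\dots+s_m)=s_1\cdots s_m$ on $\{\pm1\}^m$. Put
$$S_{l,i}=\sum_{t\in\mathcal T_{o,e_i}}h_{l,i}(t)Z_{e_i,t,2\delta},\qquad E_o^y=\sum_lc_l\,P\Big(\sum_{i=1}^mS_{l,i}\Big).$$
The network $E_o^y$ has depth three and norm at most $C\delta^{-2}\delta^{-(m-1)/2}=C\delta^{-\beta}$.

Since $|T_\pm S_{l,i}|\le1$, we have $|T_\pm E_o^y|\le B:=C\delta^{-(m-1)/2}$ everywhere. If $x\in\mathcal X$ and $\|x-z\|_\infty\le\delta$ for some $z\in\mathcal L_o$, then (7) gives $T_\pm S_{l,i}(x)=h_{l,i}(z_i)$. These intervals have length zero, so $T_\pm E_o^y(x)=F_o^y(z)$.

*The classifier.* Let
$$f=\sum_{o\in O}\sum_{y=\pm1}y\,\big(E_o^y-B\,(G_o)_+\big)_+ .$$
This network has depth four and norm at most $C\delta^{-\beta}$. For $x\in D_y$,
$$yTf(x,y)=\sum_o\big(T_-E_o^y(x)-B\,T_+G_o(x)\big)_+-\sum_o\big(T_+E_o^{-y}(x)-B\,T_-G_o(x)\big)_+ .$$
Some lattice $\mathcal L_o$ has a point within $\theta\delta$ of $x$. By property 1, its term in the first sum equals one.

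Every term in the second sum vanishes. This is clear if $T_-G_o(x)\ge1$. Otherwise, property 2 gives a lattice point $z$ with $\|x-z\|<(1-\theta)\delta$. Then $\operatorname{dist}(z,D_{-y})>\theta\delta$, so $T_+E_o^{-y}(x)=0$. Thus $yTf(x,y)\ge1$. ∎

### 5.5 Proof of Corollary 1

Take the uniform distribution on $\Gamma$, with labels for which the conclusion of Theorem 2 holds. Here $\Lambda=\delta^{-(1-\gamma/\beta)}/\log(1/\delta)$.

If $\alpha\le e^{c\Lambda}$, the middle expression in (1) is at least $0.49$. The right side is then at least $0.49$ on the event that (1) holds. If $\alpha>e^{c\Lambda}\ge n$, the complexity term alone exceeds one. This proves (a). Part (b) follows from Theorem 3 with $\kappa=1/4$. ∎

## 6 Discussion

At a fixed norm, the tree transform adds little to the Rademacher complexity bound. Its cost appears in the norm needed to fit the data. With one hidden layer, that cost is a constant factor below radius $c\delta^{(m+3)/2}$ and exponential above $C\delta^{(m+3)/2}$. With four hidden layers, the original polynomial bound persists almost to radius $\delta/2$.

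Several questions remain. We have not determined the best norm for depths two and three. Nor do we claim that Theorem 3 is optimal: the Rademacher bound behind (1) gives only a lower bound of order $\delta^{-m/2}$ at fixed depth. For random labels, the exponent in Theorem 2 is smaller than the worst-case upper bound of Theorem 1. Finally, our results concern ReLU activations in a fixed dimension. Saturating activations, or a dimension that grows with $1/\delta$, may have different thresholds.

## References

- Awasthi, P., Frank, N., and Mohri, M. (2020). Adversarial learning guarantees for linear hypotheses and neural networks. arXiv:2004.13617.
- Baader, M., Mirman, M., and Vechev, M. (2020). Universal approximation with certified networks. *ICLR*.
- Baader, M., Müller, M. N., Mao, Y., and Vechev, M. (2024). Expressivity of ReLU-networks under convex relaxations. arXiv:2311.04015.
- Bach, F. (2017). Breaking the curse of dimensionality with convex neural networks. *JMLR* 18.
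- Bourgain, J., Lindenstrauss, J., and Milman, V. (1989). Approximation of zonoids by zonotopes. *Acta Math.* 162.
- Gowal, S., et al. (2018). On the effectiveness of interval bound propagation for training verifiably robust models. arXiv:1810.12715.
- Khim, J. and Loh, P.-L. (2018). Adversarial risk bounds via function transformation. arXiv:1810.09519.
- Littlewood, J. E. (1930). On bounded bilinear forms in an infinite number of variables. *Quart. J. Math.* 1.
- Mao, T., Siegel, J. W., and Xu, J. (2024). Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996.
- Mirman, M., Baader, M., and Vechev, M. (2022). The fundamental limits of interval arithmetic for neural networks. arXiv:2112.05235.
- Mirman, M., Gehr, T., and Vechev, M. (2018). Differentiable abstract interpretation for provably robust neural networks. *ICML*.
- Ongie, G., Willett, R., Soudry, D., and Srebro, N. (2020). A function space view of bounded norm infinite width ReLU nets: the multivariate case. *ICLR*.
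- Quinto, E. T. (1993). Singularities of the X-ray transform and limited data tomography in $\mathbb R^2$ and $\mathbb R^3$. *SIAM J. Math. Anal.* 24.
- Siegel, J. W. (2023). Optimal approximation of zonoids and uniform approximation by shallow neural networks. arXiv:2307.15285.
- Wang, Z., Albarghouthi, A., Prakriya, G., and Jha, S. (2022). Interval universal approximation for neural networks. *POPL*.
- Xiao, J., Sun, R., Long, Q., and Su, W. J. (2024). Bridging the gap: Rademacher complexity in robust and standard generalization. arXiv:2406.05372.
- Yin, D., Ramchandran, K., and Bartlett, P. (2019). Rademacher complexity for adversarially robust generalization. arXiv:1810.11914.

## Appendix A. Additional lemmas

### A.1 Proof of Lemma 3

Suppose first that $\|a_z\|\ge2\rho$. Let $e$ be the unit vector along the $s$-axis, and put $e'=(e-a_sa)/\|a_z\|$. This unit vector is orthogonal to $a$. On the support of $\chi$,
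$$\partial_{e'}\phi\ge\|a_z\|-\|z\|\ge\rho .$$
The factor $(a\cdot x-t)_+$ is bounded there and constant along $e'$. Integrating by parts $2\beta=m+3$ times along $e'$ gives the bound $C|\omega|^{-2\beta}$.

Otherwise $|a_s|\ge1/2$. Put $s_0(z)=(t-a_z\cdot z)/a_s$ and $\varsigma=\operatorname{sgn}a_s$. The substitution $s=s_0(z)+\varsigma u$ turns the integral into
$$|a_s|\int e^{i\omega(s_0(z)-\|z\|^2/2)}\,b(z)\,dz,\qquad b(z)=\int_0^\infty u\,\chi(s_0(z)+\varsigma u,z)\,e^{i\varsigma\omega u}\,du .$$
The function $b$ is supported in $\{\|z\|\le\rho\}$, and only bounded $u$ contribute. Integrate by parts twice in $u$. The first boundary term vanishes because of the factor $u$, so $b$ and its derivatives up to order $m$ are $O(\omega^{-2})$. Hence $\|\hat b\|_{L^1}\le C\omega^{-2}$.

Since $s_0$ is affine, the Fourier transform of $e^{i\omega(s_0(z)-\|z\|^2/2)}$ has constant modulus $C|\omega|^{-(m-1)/2}$. Parseval's identity bounds the integral by $C|\omega|^{-2-(m-1)/2}=C|\omega|^{-\beta}$. ∎

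### A.2 Proof of Lemma 4

Put $V(s)=\int_{\mathbb R}(s-u)_+v(u)\,du$ and $W=V'$. Then $W$ is a Gaussian distribution function and $W'=v$. On any fixed bounded interval, Mills' inequality and differentiation of $v$ give
$$v\le C\sigma^{-2}W,\qquad|(\log v)'|+|(\log W)'|\le C\sigma^{-2}.\tag{8}$$
Both $v$ and $W$ are entire. Using $W(\xi)=\int_0^\infty v(\xi-u)\,du$, for real $s,q$ we have
$$|v(s+iq)|=e^{q^2/(2\sigma^2)}v(s),\qquad|W(s+iq)|\le e^{q^2/(2\sigma^2)}W(s).\tag{9}$$

Let $\psi_0$ be the angle of $a$, and put $\psi_j'=\pi j/N-\psi_0$. Set
$$b=\frac{\|a\|}t\le\frac1\tau,\qquad H(\psi)=V(b\cos\psi),\qquad\overline W=\frac1{2\pi}\int_0^{2\pi}W(b\cos\psi)\,d\psi .$$
We have $u\,(\|a\|\cos\psi/u-t)_+=t\,(b\cos\psi-u)_+$ for $u\in U$. Extending the integral of the right side from $U$ to $\mathbb R$ costs at most $Ce^{-c/\sigma^2}$. Therefore
$$\Delta_\nu(a,t)\le\Big|\frac1{2N}\sum_j(-1)^jH(\psi_j')\Big|+Ce^{-c/\sigma^2}\le\sum_{k\text{ odd}}|\widehat H(kN)|+Ce^{-c/\sigma^2},\tag{10}$$
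where $\widehat H(l)$ denotes a Fourier coefficient.

*The Fourier coefficients.* Differentiating twice gives
$$H''(\psi)=b^2\sin^2\psi\;v(b\cos\psi)-b\cos\psi\;W(b\cos\psi).$$
Since $H''$ has mean zero, its first term has mean at most $b\overline W$.

For $|q|\le1$, replacing $\psi$ by $\psi+iq$ changes the real part of $\cos\psi$ by $O(q^2)$ and adds an imaginary part $O(|q|)$. Also $|\sin(\psi+iq)|^2=\sin^2\psi+\sinh^2q$. By (8) and (9),
$$|H''(\psi+iq)|\le Ce^{Cq^2/\sigma^2}\Big(b^2\sin^2\psi\;v(b\cos\psi)+(1+q^2/\sigma^2)\,W(b\cos\psi)\Big).$$
The mean over $\psi$ is at most $Ce^{C_1q^2/\sigma^2}\overline W$, for some $C_1\ge1$.

Shift the contour for the $l$th Fourier coefficient of $H''$ by $|q|=N\sigma^2/(2C_1)\le1$, in the direction in which $e^{-il\psi}$ decays. For $|l|\ge N$ this gives
$$|\widehat H(l)|\le Cl^{-2}e^{-N|q|+C_1q^2/\sigma^2}\,\overline W=Cl^{-2}e^{-N^2\sigma^2/(4C_1)}\,\overline W.\tag{11}$$

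*The mass.* Since $u\ge1$ on $U$,
$$\mu_\nu(a,t)+Ce^{-c/\sigma^2}\ge\frac1{2N}\sum_jW\Big(\frac{\|a\|\cos\psi_j'}{t+\varepsilon}\Big)\ge\frac c{2N}\sum_jW(b\cos\psi_j').$$
The second inequality uses (8) and $\varepsilon\le\sigma^2$.

The function $W(b\cos\psi)$ is nonincreasing on $[0,\pi]$. The last expression is thus at least $c\int_{\pi/N}^\pi W(b\cos\psi)\,d\psi$. By (8) and $\sigma\ge1/N$, the integral over $[0,\pi/N]$ is at most a constant times the integral over $[\pi/N,2\pi/N]$. Hence
$$\overline W\le C\mu_\nu(a,t)+Ce^{-c/\sigma^2}.$$
Combining this with (10) and (11) proves the lemma. ∎

## Appendix B. Auxiliary lemmas

In the next statement, a *unit* is a function $(a\cdot x-t)_+$ with $\|a\|=1$ and $|t|\le1$.

**Lemma 5.**

*(a) (Mao et al., 2024, Theorem 1.) Every $h$ in the Sobolev space $H^\beta(\mathbb R^m)$ is a uniform limit on $\mathcal X$ of finite linear combinations of units with $\sum_j|c_j|\le C\|h\|_{H^\beta}$.*

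*(b) (Siegel, 2023, Theorem 3.) Every finite linear combination of units with coefficients $c_j$ can be approximated on $\mathcal X$ by a combination of $k$ units, with uniform error at most $Ck^{-\beta/m}\sum_j|c_j|$.*

The last lemma is the dual form of the multilinear version of an inequality of Littlewood (1930). We recall the standard proof.

**Lemma 6.** *Every $F:\{1,\dots,N\}^m\to[-1,1]$ can be written as $\sum_lc_l\,h_{l,1}\otimes\dots\otimes h_{l,m}$, with $h_{l,i}\in\{\pm1\}^N$ and $\sum_l|c_l|\le(3N)^{(m-1)/2}$.*

*Proof.* By separation of convex sets, it suffices to find, for each real array $A$, signs with
$$\langle A,h_1\otimes\dots\otimes h_m\rangle\ge(3N)^{-(m-1)/2}\|A\|_1 .$$
Draw $h_2,\dots,h_m$ independently and uniformly, and put $Y_i=\langle A(i,\cdot),h_2\otimes\dots\otimes h_m\rangle$. Then $\mathbb EY_i^2=\|A(i,\cdot)\|_2^2$. Applying the Khintchine and Minkowski inequalities in each factor gives $\mathbb EY_i^4\le3^{m-1}(\mathbb EY_i^2)^2$. By Hölder's inequality,
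$$\mathbb E|Y_i|\ge3^{-(m-1)/2}\|A(i,\cdot)\|_2\ge(3N)^{-(m-1)/2}\|A(i,\cdot)\|_1 .$$
Sum over $i$ and take $h_1(i)=\operatorname{sgn}Y_i$. ∎
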